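# The Statistical Price of Suppressing Overshoot in Smooth Convex Stochastic Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**—Optimizers such as PID and ICSGD-Momentum aim to train quickly without overshoot. We study how far this aim can be met with noisy gradients. The objective is convex and $L$-smooth in arbitrary dimension, a minimizer lies within distance $R$, and the gradient variance is at most $\sigma^2$. An overshoot is an increase of the true objective from one query point to the next. For $K+1\le c\sqrt{LR^2/\varepsilon}$, reaching error $\varepsilon$ with at most $K$ overshoots, with probability $0.95$, takes

$$\frac{LR^2}{(K+1)\varepsilon}+\frac{L\sigma^2R^4}{(K+1)^2\varepsilon^3}$$

stochastic gradients in the worst case, up to constants and one logarithm. The lower bound covers all randomized optimizers that see only stochastic gradients. Thus the best overshoot-free rate after $N$ gradients is $N^{-1/3}$ up to a logarithm, and order $N^{1/4}$ overshoots are necessary and sufficient for the optimal rate $N^{-1/2}$. If every sample loss is convex and smooth, the optimal rate still needs polynomially many overshoots when each sample is used once. It needs none when each sample may be used twice.

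**Index Terms**—SGD, momentum, overshoot, sample complexity, lower bound.

## 1 Introduction

SGD-Momentum is a standard optimizer for deep neural networks, and its tendency to run past the target is a standard complaint. An et al. [2] respond with a derivative term taken from PID control. Zou et al. [1] propose ICSGD-Momentum, which reweights the current gradient against the momentum by analogy with an elastic collision, and they illustrate the smaller overshoot on a scalar quadratic. Both works raise the same question: can a stochastic optimizer avoid overshoot and lose nothing in efficiency? We answer it for smooth convex objectives.

Let $f:\mathbb R^d\to\mathbb R$ be convex with $L$-Lipschitz gradient and a minimizer $x^*$ satisfying $\|x^*\|\le R$. An optimizer starts at $x_0=0$. At each time $t<N$ it receives one stochastic gradient at $x_t$ and chooses $x_{t+1}$ by any measurable, possibly randomized, rule. Its output is $x_N$. It may choose $x_{t+1}=x_t$, so mini-batches are included. We use three models.

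- **Model I.** Given the query $x$, the answer is independent of the past, has mean $\nabla f(x)$, and has mean squared error at most $\sigma^2$.
- **Model II.** In addition, $f=\mathbb EF(\cdot,\omega)$, every $F(\cdot,\omega)$ is convex and $L$-smooth, and the answer is $\nabla F(x,\omega)$ for a fresh sample $\omega$.
- **Model III.** This is Model II, except that each sample may be used in two calls.

A scalar parameter that keeps moving after it passes its target raises the loss. In any dimension, we therefore call a time $t$ with $f(x_{t+1})>f(x_t)$ an *overshoot*. An *$(\varepsilon,K)$-optimizer* is one that, on every instance and with probability at least $0.95$, makes at most $K$ overshoots and has $f(x_N)-f(x^*)\le\varepsilon$. It may know $L,R,\sigma,\varepsilon,K$ and $d$. Throughout,

$$Q=LR^2/\varepsilon\ge1,\qquad V=\sigma^2R^2/\varepsilon^2,\qquad k=K+1,$$

and $c,C$ denote positive absolute constants.

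**TABLE 1: Number of calls, up to constants, for $k\le c\sqrt Q$**

| Model | Overshoots | Necessary | Sufficient |
|---|---|---|---|
| I | unrestricted | $\sqrt Q+V$ [3] | $\sqrt Q+V$ [4] |
| I | $K$ | $Q/k+QV/k^2$ | $(Q/k+QV/k^2)\log(2Q/k^2)$ |
| II | $K$ | $Q/k+QV/(k^5\log 2N)$ | $(Q/k+QV/k^2)\log(2Q/k^2)$ |
| III | $0$ | $Q+V$ | $Q+V$ |

Table 1 lists the results. The term $Q/k$ is present even without noise. Our subject is the term $QV/k^2$, which shows that suppressing overshoot multiplies the required amount of *data* by $Q/k^2$.

Most earlier analyses of overshoot assume exact gradients. Monotone FISTA [5] keeps its output values monotone, but not the values at its query points. Adaptive restart [6] reacts after an overshoot. Transient behavior is bounded in [7] and optimized in [8], and [9] bounds the number of null steps of the proximal bundle method.

With noise, accelerated mini-batch SGD attains the optimal rate while visiting $O(\sqrt Q)$ distinct points [10]. Lower bounds on rounds of interaction, such as [11], do not bound overshoots, because an optimizer may take any number of adaptive downhill steps between two overshoots. The closest work in spirit concerns one-dimensional bandits whose actions must be monotone [12], [13]. There, regret increases because the learner must move slowly enough to notice a turning point. We adapt that idea to optimizers that move freely in high dimension and may turn back many times.

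The contributions are as follows.

1) We give a guarded version of SGD-Momentum that attains the upper bound in Model I (Theorem 2.1).

2) We prove the matching lower bound, up to the logarithm, using Gaussian noise. This determines, up to a constant, the number of overshoots needed for the optimal rate in Model I (Theorem 3.1 and Corollary 3.2).

3) We separate one gradient per sample from two. Overshoot-free training takes $\varepsilon^{-3}$ calls, up to logarithms, in Model II and order $\varepsilon^{-2}$ calls in Model III (Theorems 2.1, 2.2 and 3.1).

## 2 The Details of the Proposed Optimization Algorithms

In this section we rescale so that $L=R=1$. Then $\varepsilon=1/Q$ and $\sigma^2=V\varepsilon^2$. For $g=\nabla f(x)$ and any vector $e$, smoothness gives

$$f(x-g-e)\le f(x)-\tfrac12\|g\|^2+\tfrac12\|e\|^2. \tag{1}$$

### 2.1 Convergence Analysis for Guarded SGD-Momentum

The method applies Nesterov momentum [14] once per round of gradient steps. Momentum around inner steps is familiar from distributed training [15], and the bound for FedAc [16] has a similar form, with communication rounds in place of overshoots. Here the inner steps use a robust, thresholded gradient estimate, while the momentum uses a separate unbiased one. Set

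$$n=\lceil k/2\rceil,\quad M=\lceil160Q/n^2\rceil,\quad G^2=\frac{\varepsilon}{320nM},\quad b=1+\lfloor144\sigma^2/G^2\rfloor, \tag{2}$$

and let $q$ be the least odd integer with $2^q\ge40M$.

Start with $w_0=z_0=0$. Round $r=1,\dots,n$ begins at $p_0=(1-\lambda_r)w_{r-1}+\lambda_rz_{r-1}$, where $\lambda_r=2/(r+1)$. At $p_i$, compute $q+1$ independent means of $b$ stochastic gradients each. Among the first $q$ means, let $h_i$ be one whose median distance to these $q$ means is smallest; this selection rule is from [3]. Call the last mean $\tilde g_i$. The updates are

$$p_{i+1}=p_i-h_i\mathbf 1\{\|h_i\|\ge2G\}\quad(0\le i<M),\qquad w_r=p_M,\qquad z_r=z_{r-1}-\frac1{\lambda_r}\sum_{i<M}\tilde g_i. \tag{3}$$

**Theorem 2.1.** *Let $k\le\sqrt Q$. In Model I, the method (2)–(3) with output $w_n$ is an $(\varepsilon,K)$-optimizer, and its number of calls is at most*

$$C\Big(\frac Qk+\frac{QV}{k^2}\Big)\log\frac{2Q}{k^2}.$$

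*Proof.* **The estimate.** Let $g_i=\nabla f(p_i)$. Each batch mean has mean squared error at most $G^2/144$. Let $\mu$ be the median of the distances from the first $q$ means to $g_i$.

A majority of these means lie within $\mu$ of $g_i$, and hence within $2\mu$ of each other. So a majority lie within $2\mu$ of $h_i$. The two majorities intersect, which gives $\|h_i-g_i\|\le3\mu$.

Now $\mu^2$ is at most twice the average of the $q$ squared distances. Also, each distance exceeds $G/3$ with probability at most $1/16$. Therefore

$$\mathbb E\|h_i-g_i\|^2\le G^2/8,\qquad \Pr(\|h_i-g_i\|>G)\le2^q16^{-q/2}=2^{-q}. \tag{4}$$

Write $p_{i+1}=p_i-g_i-e_i$. Then $\|e_i\|\le2G+\|h_i-g_i\|$, so $\mathbb E\|e_i\|^2\le6G^2$.

**The overshoots.** Suppose that $\|h_i-g_i\|\le G$ and that a move is made. Then $\|g_i\|\ge G\ge\|e_i\|$, so (1) excludes an overshoot. By (4), the expected number of overshoots inside rounds is at most $nM2^{-q}\le n/40$. With probability at least $39/40$ there are at most $n-1$ of them. The jumps between rounds add at most $n-1$ more, and $2(n-1)\le K$.

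**One round.** Put $S=\sum_{i<M}g_i$. For any $u$, convexity gives

$$\begin{aligned}\sum_{i<M}[f(p_i)-f(u)]&\le\langle S,p_0-u\rangle-\sum_{j<i<M}\langle g_i,g_j+e_j\rangle\\&\le\langle S,p_0-u\rangle-\tfrac12\|S\|^2+\tfrac12\sum_{i<M}\big[(i+1)\|g_i\|^2+(M-1-i)\|e_i\|^2\big].\end{aligned}$$

The second line uses $-\langle g_i,e_j\rangle\le\frac12\|g_i\|^2+\frac12\|e_j\|^2$. By (1),

$$\sum_{i<M}[f(p_M)-f(p_i)]=\sum_{i<M}(i+1)[f(p_{i+1})-f(p_i)]\le\tfrac12\sum_{i<M}(i+1)\big(\|e_i\|^2-\|g_i\|^2\big).$$

When the two bounds are added, the terms $\|g_i\|^2$ cancel:

$$f(p_M)-f(u)\le\frac{\|p_0-u\|^2-\|p_0-S-u\|^2}{2M}+\frac12\sum_{i<M}\|e_i\|^2. \tag{5}$$

This holds for arbitrary errors $e_i$, so the bias of the guarded step does no harm.

**All rounds.** Given the earlier rounds and $p_0,\dots,p_M$, the sum $\tilde S=\sum_i\tilde g_i$ has mean $S$ and variance at most $MG^2$. Take $u=(1-\lambda_r)w_{r-1}+\lambda_rx^*$. Then

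$$p_0-u=\lambda_r(z_{r-1}-x^*),\qquad p_0-\tilde S-u=\lambda_r(z_r-x^*).$$

Let $E_r=\mathbb Ef(w_r)-f(x^*)$ and $Z_r=\mathbb E\|z_r-x^*\|^2$. Inequality (5) and convexity give

$$E_r\le(1-\lambda_r)E_{r-1}+\frac{\lambda_r^2}{2M}(Z_{r-1}-Z_r)+4MG^2.$$

Divide by $\lambda_r^2$ and sum, using $\lambda_1=1$ and $(1-\lambda_r)/\lambda_r^2\le1/\lambda_{r-1}^2$ for $r\ge2$. This yields

$$E_n\le\frac2{M(n+1)^2}+4nMG^2\le\frac\varepsilon{40}.$$

By Markov's inequality, the error exceeds $\varepsilon$ with probability at most $1/40$. The total failure probability is therefore at most $0.05$.

Finally, the number of calls is $nM(q+1)b$, where $nM=O(Q/k)$, $b=O(1+V/k)$ and $q=O(\log(2Q/k^2))$. ∎

### 2.2 Convergence Analysis with Two Gradients per Sample

In Model III we can track the gradient through differences computed on a single sample. The estimator and its telescoping variance bound are those of SARAH [17]. Put

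$$P=\lceil\log_2Q\rceil,\qquad \gamma_s=2^{-s},\qquad \beta_s=2^{-(P-s)/4},\qquad b_s=\lceil10^9\beta_s^{-3}\rceil.$$

Stage $s=0,\dots,P$ first sets $h$ to the mean of $b_s\lceil1+\sigma^2/\gamma_s^2\rceil$ gradients at the current point. While $\|h\|>\gamma_s/4$, and for at most $130/\gamma_s$ steps, it draws $b_s$ fresh samples and sets

$$x^+=x-h,\qquad h^+=h+\frac1{b_s}\sum_{i=1}^{b_s}\Delta_i,\qquad \Delta_i=\nabla F(x^+,\omega_i)-\nabla F(x,\omega_i). \tag{6}$$

The calls at $x$ are made before those at $x^+$, so the method never steps back to make a call.

**Theorem 2.2.** *In Model III, this method is an $(\varepsilon,0)$-optimizer with at most $C(Q+V)$ calls.*

*Proof.* Suppose that stage $s$ starts with $\|\nabla f(x)\|\le\gamma_s$ and $\|x-x^*\|\le2$, as stage $0$ does. Co-coercivity of $\nabla F(\cdot,\omega_i)$ gives $\langle\Delta_i,h\rangle\le-\|\Delta_i\|^2$. Hence

$$\|h^+\|^2\le\|h\|^2-\frac1{b_s}\sum_i\|\Delta_i\|^2. \tag{7}$$

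The error $e=h-\nabla f(x)$ is a martingale during the stage. Initially, $\mathbb E\|e\|^2\le\gamma_s^2/b_s$ and $\mathbb E\|h\|^2\le2\gamma_s^2$. Each increment has variance at most $\mathbb E\|\Delta_1\|^2/b_s$. Summing with (7) shows that $\mathbb E\|e\|^2\le3\gamma_s^2/b_s$ at the end of the stage. By Doob's inequality, except with probability $0.003\beta_s$, we have $\|e\|\le\beta_s\gamma_s/1000$ throughout the stage.

On this event, (1) shows that every step lowers $f$ by at least $\gamma_s^2/64$. The initial gap is at most $2\gamma_s$, so there are at most $128/\gamma_s$ steps. The stage therefore ends with $\|h\|\le\gamma_s/4$, and so with $\|\nabla f(x)\|\le\gamma_{s+1}$.

An exact gradient step does not increase the distance to $x^*$. The stage thus increases this distance by at most $0.128\beta_s$. Since $\sum_s\beta_s<7$, the distance stays below $2$, and the total failure probability is below $0.05$.

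The final gap is at most $2\gamma_{P+1}\le\varepsilon$. The number of calls is at most

$$C\sum_{s\le P}2^{3(P-s)/4}(2^s+\sigma^24^s)=O(Q+V).\qquad∎$$

### 2.3 Pseudo-code for Guarded SGD-Momentum

**Algorithm 1** (with $L=R=1$)

**Input:** $n,M,G,b,q$ from Section 2.1, and $w=z=0$. **Output:** $w$.

For $r=1,\dots,n$:

1. Set $\lambda=2/(r+1)$ and $w\leftarrow(1-\lambda)w+\lambda z$.
2. Repeat $M$ times:
   - At $w$, compute the robust estimate $h$ and an independent batch mean $\tilde g$.
   - Set $z\leftarrow z-\tilde g/\lambda$.
   - If $\|h\|\ge2G$, set $w\leftarrow w-h$.

## 3 Hard Instances and Discussions

**Theorem 3.1.** *There is an absolute constant $c\in(0,1)$ such that the following holds whenever $k\le c\sqrt Q$. Every $(\varepsilon,K)$-optimizer with $N\ge1$ calls satisfies*

$$N\ge c\Big(\frac Qk+\frac{QV}{k^2}\Big)\ \text{ in Model I},\qquad N\ge c\Big(\frac Qk+\frac{QV}{k^5\log2N}\Big)\ \text{ in Model II}.$$

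*The instances have dimension $O(k^3\log(2kN))$ and Gaussian noise. In Model I the noise covariance depends on the query. In Model II the noise is additive and isotropic.*

**Corollary 3.2.** *Let $A\ge1$. In Model I, every $(\varepsilon,K)$-optimizer with at most $A(\sqrt Q+V)$ calls has $K+1\ge c\sqrt Q/A$. Conversely, $C(\sqrt Q+V)$ calls suffice when $K+1=\lfloor\sqrt Q\rfloor$.*

*Proof.* The first claim is immediate if $k>c\sqrt Q$. Otherwise Theorem 3.1 gives $N\ge c(\sqrt Q/k)(\sqrt Q+V)$. The converse is Theorem 2.1. ∎

### 3.1 Setup of the Instances

We start from a smoothed maximum of affine functions [3], [18] with random hidden directions [19]. Each affine function is the floor of one level. We give each level a wall at a random position, which can be avoided on only one of two sides. An optimizer must then either collect many samples at every short distance or risk climbing the wall.

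Rescale so that $L=1$ and $R=2$. Put

$$J=50k,\quad\delta=\frac1{2\sqrt5J^{3/2}},\quad\eta=\frac\delta{100},\quad G=\frac\varepsilon{J\delta},\quad\rho=8G,\quad B=\lfloor\eta/\rho\rfloor.$$

Then $G^2=1000k\varepsilon^2$ and $\eta/\rho=1/(16000J^2\varepsilon)$. For small $c$ we have $\rho\le\eta$, and $B\ge1$ has order $Q/k^2$.

Let $d=\lceil C_1J^3\log(2JN)\rceil$, where $C_1$ is a large absolute constant. Let $u_1,v_1,\dots,u_J,v_J$ be a uniformly random orthonormal family in $\mathbb R^d$. Let $s_j$ be uniform on $\{\pm1\}$ and $\xi_j$ uniform on $[0,2\delta]$, independently of each other and of this family.

**The pieces.** Let $\chi(t)$ equal $0$ for $t\le0$, $t^2/(2\rho)$ for $0\le t\le\rho$, and $t-\rho/2$ for $t\ge\rho$. Define the floors, walls and pieces by

$$\ell_j(x)=\langle u_j,x\rangle-(j-1)\delta,\qquad w_j(x)=\langle s_jv_j-u_j,x\rangle-\xi_j-(j-1)\delta,$$

$$y_j=\ell_j+\chi(w_j-\ell_j)\quad(1\le j\le J),\qquad y_0(x)=\sqrt{1+\|x\|^2}-2.$$

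Each piece is convex, $\sqrt2$-Lipschitz and $(5/\rho)$-smooth. For $j\ge1$,

$$\max(\ell_j,\,w_j-\rho/2)\le y_j\le\max(\ell_j,w_j). \tag{8}$$

**The smooth maximum.** For a finite vector $y$, let $\operatorname{smax}(y)$ be the maximum of $\langle\pi,y\rangle-\frac\rho2\|\pi\|^2$ over probability vectors $\pi$. The maximizer is the projection of $y/\rho$ onto the simplex. It has the form $\pi_i=(y_i-\vartheta)_+/\rho$, where $\vartheta\ge\max y-\rho$. Three facts follow.

- (S1) $\max y-\rho/2\le\operatorname{smax}(y)\le\max y$, and smax is nondecreasing in each coordinate.
- (S2) A coordinate with $y_i\le\max y-\rho$ has weight zero. Deleting it changes neither the value nor the other weights.
- (S3) Appending a coordinate cannot decrease $\vartheta$, so it cannot increase an old weight.

**The objective.** Let $\Phi_j=\operatorname{smax}(y_0,\dots,y_j)$ and $f=G\Phi_J$. These functions are convex, and $\nabla\Phi_j=\sum_i\pi_i\nabla y_i$.

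The gradients of $y_1,\dots,y_J$ are orthogonal and $\|\nabla y_0\|\le1$. So the Jacobian of $(y_0,\dots,y_J)$ has norm at most $\sqrt3$. Since $\pi$ is $(1/\rho)$-Lipschitz in $y$, the function $\Phi_J$ is $(5/\rho+3/\rho)$-smooth. Hence $f$ is $1$-smooth.

At the unit vector $-\sum_j(u_j+2s_jv_j)/\sqrt{5J}$, every piece is at most $-1/\sqrt{5J}=-2J\delta$. Since $\Phi_J\ge y_0-\rho/2$, a minimizer exists and has norm at most $2$. With thresholds $\tau_j=2\eta-(j-1)\delta$, we obtain

$$f(x)-f(x^*)\le\varepsilon\quad\Longrightarrow\quad\Phi_J(x)\le\tau_{J+1}. \tag{9}$$

**The noise.** In Model II, take $F(x,\zeta)=f(x)+\sigma d^{-1/2}\langle\zeta,x\rangle$ with $\zeta$ standard normal.

In Model I, let $j\le J$ be the largest index with $\Phi_J(x)\le\tau_j$. If there is none, add no noise. Otherwise, let $\bar\pi$ be the weights of $\Phi_{j-1}$ at $x$, and add

$$\frac\sigma2\Big(\sum_{i<j}\sqrt{\bar\pi_i}\,\zeta_i\nabla y_i(x)+\zeta'u_j+\zeta''v_j\Big) \tag{10}$$

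to the gradient, with independent standard normal coefficients. The variance of (10) is at most $\sigma^2$.

Set $D=1$ in Model I and $D=d$ in Model II, and put

$$m=\Big\lfloor\frac{\sigma^2}{2400DG^2}\Big\rfloor,\qquad H=B(m+1).$$

For $0\le j\le J$, let *run $j$* be the run of the optimizer on $G\Phi_j$, with the noise defined as above but with $j$ in place of $J$. All runs use the same random seed and the same standard normal variables. Run $J$ is the actual run. In any run, let $t_i$ be the first time at which its function $\Phi$ is at most $\tau_i$, or $\infty$ if there is no such time.

### 3.2 Deeper Levels Stay Hidden

Call $x$ *blind to level $i$* if $|\langle u_i,x\rangle|$ and $|\langle v_i,x\rangle|$ are at most $\eta\|x\|/6$.

**Lemma 3.3.** *Let $j<j'$, and let $x$ be blind to levels $j+1,\dots,j'$.*

*(a) If $\Phi_j(x)>\tau_{j+1}$, then instances $j$ and $j'$ have the same value, gradient and noise at $x$.*

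*(b) If $\Phi_j(x)\le\tau_{j+1}$, then $\Phi_{j'}(x)\le\tau_{j+1}$ and $\|x\|\le3$.*

*Moreover, with probability at least $0.995$, all points of run $j$ are blind to all levels $i>j$.*

*Proof.* By (8), the added pieces are at most $\eta\|x\|/3-j\delta$. If $\|x\|>3$, then $y_0(x)>\|x\|/3$. In that case $\Phi_j(x)>\tau_{j+1}$, and (S2) deletes the added pieces.

If $\|x\|\le3$, the added pieces are at most $\tau_{j+1}-\rho$. They are deleted when $\max_{i\le j}y_i(x)\ge\tau_{j+1}$. Otherwise both values are below $\tau_{j+1}$ by (S1). In case (a), the noise (10) involves only levels up to $j$. This proves (a) and (b).

Condition on levels $1,\dots,j$, the seed and the normal variables. This fixes run $j$. Each later direction is uniform on the unit sphere of a subspace of dimension at least $d-2J$. The spherical cap bound and a union bound give a failure probability of at most

$$4J(N+1)\exp\big(-(d-2J)\eta^2/72\big),$$

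which is at most $0.005$ for large $C_1$. ∎

### 3.3 Crossing One Level

Say that a run *crosses level $j$ cleanly* if $t_{j+1}\le\min(N,t_j+H)$ and the values at times $t_j,\dots,t_{j+1}$ are nonincreasing.

**Lemma 3.4.** *For each $1\le j\le J$, the actual run crosses level $j$ cleanly with probability at most $0.86$.*

*Proof.* **Reduction.** By Lemma 3.3, outside an event of probability $0.005$, runs $J$ and $j$ visit the same points through a common time $t_{j+1}$ and have the same values before it. Then either both cross level $j$ cleanly or neither does. So consider run $j$.

Condition on the earlier levels, on $u=u_j$ and $v=v_j$, on the seed, and on run $j-1$ until it chooses the point $x_{t_j}$ or ends. Outside an event of probability $0.005$, all these points are blind to level $j$. Run $j$ then has the same history and the same time $t_j$, whatever $(s,\xi)=(s_j,\xi_j)$ may be. This pair and the unused normal variables keep their original distribution. It suffices to bound the conditional probability of a clean crossing by $0.85$ when $t_j<\infty$.

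Restart the clock at $t_j$, and let the optimizer stand still after its last call. Define

$$a=\operatorname{smax}(y_0,\dots,y_{j-1},\ell_j)+(j-1)\delta,\qquad a_{s,\xi}=\Phi_j+(j-1)\delta,\qquad W_s(x)=\langle sv-u,x\rangle.$$

Thus $a$ is the shifted function with wall $j$ removed. By (8) and (S1),

$$a\ge\langle u,\cdot\rangle-\rho/2,\qquad a_{s,\xi}\ge\max(a,\;W_s-\xi-\rho). \tag{11}$$

Lemma 3.3(b) and blindness give $-\eta\le a(x_0)\le2\eta$ and $|W_s(x_0)|\le\eta$. A clean crossing means that $a_{s,\xi}$ falls to $2\eta-\delta$ or below within $H$ steps, with no increase on the way.

In Model I, the noise has the level-$j$ form (10) until an overshoot occurs. We may therefore use that form at every point without changing the probability of a clean crossing. In both models, the noise now does not depend on $(s,\xi)$. Let $\mathbb P_{s,\xi}$ be the law of $(x_0,\dots,x_H)$. Let $\mathbb P_0$ be its law when $a$ replaces $a_{s,\xi}$, with the same noise.

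Define the *contact time* $r$ as the first $t\le H$ with

$$W_s(x_t)-\xi>a(x_t)-\rho, \tag{12}$$

and put $r=\infty$ if there is none. Before contact, $a$ and $a_{s,\xi}$ have equal values and gradients. Indeed, if $w_j\le\ell_j$, then $y_j$ and $\ell_j$ agree to first order. Otherwise $\ell_j\le y_j\le w_j$, and the failure of (12) lets us delete both $\ell_j$ and $y_j$ by (S2).

Call $(s,\xi)$ *viable* for a path if the part of the path up to time $\min(r+m,H)$ has some continuation that is a clean crossing for $a_{s,\xi}$.

**Many pairs are not viable.** Fix any path from $x_0$ and write $a_t=a(x_t)$. Let $T$ be the first $t\ge1$ with $a_t>a_{t-1}$ or $a_t\le2\eta-\delta$, and put $T=H$ if there is none. Choose $s$ with $s\langle v,x_T\rangle\ge0$. By (11),

$$W_s(x_T)\ge-a_T-\rho/2. \tag{13}$$

Suppose that $(s,\xi)$ is viable and $3\eta\le\xi\le2\delta-4\eta$. The initial bounds give $r\ge1$. Also $r\le T$. Otherwise the two functions would agree through time $T$, and viability would force $a_T\le2\eta-\delta$. Then (13) would imply (12) at time $T$, a contradiction.

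Split $\{1,\dots,T\}$ into at most $B$ consecutive blocks of length at most $m+1$. Let $I$ be the block containing $r$. Let $\alpha$ be the value of $a$ just before $I$, and let $\overline W=\max_{t\in I}W_s(x_t)$.

Since $a_{s,\xi}\ge a$, the crossing cannot finish before time $T$. All times in $I$ are at most $\min(r+m,T)$. Viability therefore gives $a_{s,\xi}(x_t)\le\alpha$ for all $t\in I$. Together with (11) and (12), this yields

$$\overline W-\alpha-\rho\le\xi\le\overline W-\min_{t\in I}a_t+\rho. \tag{14}$$

The sequence $a_t$ is nonincreasing before time $T$. So for every block except the last, the interval (14) has length $2\rho$ plus the decrease of $a$ across that block.

For the last block, the part of the interval inside $[0,2\delta]$ has length at most $\alpha+\delta+2\rho$. This is immediate if $\min_Ia_t\ge-\delta$. Otherwise $a_T<-\delta$, so (13) gives $\overline W\ge\delta-\rho/2$, and we use $\xi\le2\delta$.

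These lengths telescope to at most $a_0+\delta+2\rho B\le\delta+4\eta$. The two excluded end intervals add $7\eta$. For the chosen sign, the viable values of $\xi$ therefore have measure at most $1.11\delta$. Hence, for every path, a random pair is not viable with probability at least

$$\tfrac12\cdot\tfrac{0.89}{2}>0.2. \tag{15}$$

**The wall is not detected in time.** At any query, the Kullback–Leibler divergence between the answers with and without the wall is at most $12DG^2/\sigma^2$. In Model II this holds because the means differ by at most $2\sqrt2G$.

In Model I, let $\pi$ and $\pi'$ be the weights with and without the wall. The means differ by $G$ times

$$\sum_{i<j}(\pi_i-\pi_i')\nabla y_i+(\pi_j\nabla y_j-\pi_j'u).$$

By (S3), $|\pi_i-\pi_i'|\le\bar\pi_i$ for $i<j$. The last bracket lies in the span of $u$ and $v$, with coefficients of absolute value at most $2$ and $1$. So the difference is produced by shifting the normal variables in (10) by a vector of squared norm at most

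$$\frac{4G^2}{\sigma^2}\Big(\sum_{i<j}\bar\pi_i+5\Big)=\frac{24G^2}{\sigma^2}.$$

The divergence is at most half of this.

Fix $(s,\xi)$. Viability is determined by the path stopped at time $\min(r+m,H)$. At most $m$ of the answers that generate this stopped path come at or after contact. By the chain rule, its laws under $\mathbb P_0$ and $\mathbb P_{s,\xi}$ have divergence at most $12mDG^2/\sigma^2\le1/200$. If $m=0$, which includes the case $\sigma=0$, the two laws are equal. By Pinsker's inequality, their total variation distance is at most $0.05$.

The law $\mathbb P_0$ does not depend on $(s,\xi)$. Averaging (15) over it shows that, under the true law, the pair is not viable with probability at least $0.15$. A pair that is not viable excludes a clean crossing. This gives the bound $0.85$, and the two exceptional events add $0.01$. ∎

### 3.4 Crossing All Levels

*Proof of Theorem 3.1.* Suppose that $N\le kH$. Consider the event that the optimizer has error at most $\varepsilon$ and makes at most $K$ overshoots. On this event, (9) gives

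$$0=t_1\le t_2\le\dots\le t_{J+1}\le N.$$

At most $K$ of these $J$ intervals contain an overshoot, and at most $N/H\le k$ are longer than $H$. So at least $J-2k=0.96J$ levels are crossed cleanly.

By Lemma 3.4 and Markov's inequality, the event has probability at most $0.86/0.96<0.9$. This is an average over instances, so the optimizer fails its guarantee on some fixed instance. Therefore

$$N>kB(m+1)\ge c\,\frac Qk\Big(1+\frac V{kD}\Big).$$

In Model I we have $D=1$. In Model II we have $D=d=O(k^3\log2N)$, because $N>k$. ∎

### 3.5 Discussions

**Rates.** Fix $L$, $R$ and $\sigma>0$. For fixed $K$, the complexity in Models I and II is $\varepsilon^{-3}$ up to logarithms. To achieve $N=O(\varepsilon^{-2})$, Model I needs order $\varepsilon^{-1/2}$, that is $N^{1/4}$, overshoots. Model II needs at least order $(\sqrt N/\log N)^{1/5}$.

**Existing optimizers.** These bounds apply to SGD-Momentum, PID, Adam and ICSGD-Momentum when they run on fresh samples, with any schedule of learning rates and batch sizes. The derivative term of PID subtracts gradients from different mini-batches. The update (6) subtracts gradients from the same mini-batch, which is why it escapes the lower bound.

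**Optimality of Theorem 2.2.** For large $Q$, the term $Q$ is necessary by Theorem 3.1 with $\sigma=0$, where the three models coincide. The term $V$ follows from the classical pair of scalar losses $2\varepsilon(x\mp R)^2/R^2+\sigma\zeta x$. An $\varepsilon$-solution determines the sign, while each sample contributes divergence at most $32/V$ however often it is used.

**Scope.** The lower bounds are worst-case statements about the number of overshoots, not their size. They do not cover optimizers that can evaluate $f$ exactly.

## 4 Conclusions

For smooth convex objectives with a bounded-variance gradient oracle, overshoot is necessary for statistical efficiency. Below the threshold $K\asymp\sqrt{LR^2/\varepsilon}$, a budget of $K$ overshoots multiplies the noise term of the sample complexity by $LR^2/((K+1)^2\varepsilon)$, up to a logarithm. When the sample losses are convex and smooth, evaluating each sample at two consecutive iterates removes this factor.

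Two questions remain open. One is whether the logarithm in Theorem 2.1 can be removed. The other is the exact threshold in Model II, which lies between $N^{1/10}$, up to a logarithm, and $N^{1/4}$.
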